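\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Stability Proof for Proportional Neuro-Impulsive Control of SISO LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the control of a single-input single-output (SISO) linear time-invariant (LTI) plant by one biased integrate-and-fire neuron whose spikes are proportional to the plant output.
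Fernandez Lorden, Petri, Heemels, and Franci showed that, if the plant is stabilized by a static output feedback $u=-Ky$ with $K>0$, then for every firing threshold the bias and the spike gain can be tuned to achieve semi-global asymptotic stability.
We give a short, self-contained proof of their theorem.
Adapting a device of Eilers, Stapmanns, Dias, and Pfister for fixed-amplitude spikes, we use a coordinate that does not change when the neuron fires.
For a large bias, the Lyapunov function of the continuous feedback loop decreases along this coordinate on a prescribed bounded region.
The proof gives closed-form controller parameters and an exponential bound on that region, which we evaluate for a linearized inverted pendulum.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Neurons act through brief pulses, and feedback loops that imitate them have been built for decades \cite{deweerth}.
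Their analysis is delicate because an unstable plant runs in open loop between pulses, so that its energy need not decrease monotonically.
For integrate-and-fire neurons with spikes of fixed amplitude, practical stability was obtained for scalar plants in \cite{petri24}, and for LTI plants of any order that are stabilizable by static output feedback (SOF) in \cite{petri25}.
Eilers, Stapmanns, Dias, and Pfister \cite{eilers25} observed that a linear combination of the plant and neuron states is continuous across such spikes.
This reduces practical stability to the study of a disturbed differential equation, an approach continued in \cite{eilers26}.

To pass from practical to asymptotic stability, Fernandez Lorden, Petri, Heemels, and Franci \cite{source} made each spike proportional to the output and added a bias current to the neuron.
They call the resulting loop a \emph{neuro-impulsive control system (NICS)}.
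Their main result \cite[Theorem~11]{source} states that, for a SISO LTI plant that is SOF stabilizable with a positive gain, and for any threshold, the NICS is semi-globally asymptotically stable (sGAS).
Their proof, the only one we know of, studies the map from one spike to the next.
It rests on five lemmas: a third-order comparison of matrix exponentials, a contraction criterion, and three results on dwell times involving the Lambert $W$ function.
The first spike then needs a separate argument, with an enlarged set of initial conditions.

Our contribution is a proof of the same theorem from one application of the product rule and one Lyapunov inequality.
We subtract from the plant state the fraction of a spike that the neuron has accumulated so far.
The resulting coordinate is unaffected by every jump, including the first, and it obeys the continuous SOF dynamics up to an error inversely proportional to the bias.
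No matrix exponential is estimated, and dwell times enter only at the end, to exclude Zeno behavior.

The idea of cancelling jumps with the neuron state is taken from \cite{eilers25}.
The theorems of \cite{eilers25,eilers26} do not cover the NICS, since they assume constant jump vectors and conclude practical stability.
What we add is that the cancellation remains exact for output-proportional spikes, and that the error it leaves vanishes with the state and can be absorbed completely.
Our coordinate is also akin to the near-identity transformations of averaging theory \cite[Ch.~10]{khalil}, and its squared norm is a clock-dependent Lyapunov function in the spirit of \cite{briat}, with the neuron as the clock.

Sections~\ref{sec:preliminaries} and~\ref{sec:setup} recall the setting.
Section~\ref{sec:coordinate} introduces the coordinate, and Section~\ref{sec:stability} proves the theorem.
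An example and closing comments occupy Sections~\ref{sec:example} and~\ref{sec:conclusion}, and the Appendix holds two short verifications.

\section{Preliminaries}\label{sec:preliminaries}

Given a positive-definite $P\in\R^{n\times n}$, fixed in Section~\ref{sec:coordinate}, we write $\norm{\bx}\coloneqq\sqrt{\bx^\top P\bx}$.
Matrices carry the induced norm; in particular, $|C\bx|\le\norm{C}\norm{\bx}$ for a row matrix $C$.
The distance from $\bz=(\bx,\xi)\in\R^n\times\R$ to a set $\cA$, measured in the norm $(\norm{\bx}^2+\xi^2)^{1/2}$, is denoted by $|\bz|_\cA$.

Solutions of hybrid systems are understood as in \cite[Ch.~2]{goebel} and are taken maximal.
Thus $\bz(t,i)$ is the state at time $t$ after $i$ jumps, and $\bz_0\coloneqq\bz(0,0)$.
We use the stability notion of \cite[Definition~1]{source}.

\begin{definition}[Semi-global asymptotic stability]\label{def:sgas}
Let a hybrid system depend on a parameter $\theta\in\Theta$.
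A set $\cA$ is \emph{sGAS} if each compact set $\cZ$ of initial states admits a $\theta\in\Theta$ that makes $\cA$ pre-asymptotically stable from $\cZ$, in the sense of \cite[Definition~3.6]{goebel}.
\end{definition}

This asks that $\cA$ be stable and that it attract the solutions starting in $\cZ$.
Both properties hold, uniformly, if there are $c,\sigma>0$ such that
\begin{equation}
|\bz(t,i)|_\cA\le c\,e^{-\sigma(t+i)}|\bz_0|_\cA,\qquad (t,i)\in\dom\bz,\label{eq:exp}
\end{equation}
for all $\bz_0$ in a neighborhood of $\cA$ that contains $\cZ$.
We will establish \eqref{eq:exp}.

\section{Control system setup and problem statement}\label{sec:setup}

The plant is $\dot\bx=A\bx+Bu$, $y=C\bx$, with $\bx\in\R^n$ and $u,y\in\R$.
Our only hypothesis is the following one; the instability of $A$, also assumed in \cite{source}, is not needed.

\begin{assumption}[Static output-feedback stabilizability]\label{ass:sof}
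There is a gain $K>0$ for which $A-BKC$ is Hurwitz.
\end{assumption}

The NICS has state $\bz=(\bx,\xi)\in\R^n\times\R_{\ge0}$ and dynamics
\begin{subequations}\label{eq:nics}
\begin{align}
\dot\bx&=A\bx, & \dot\xi&=|C\bx|+I_b, & &\xi\in[0,\Delta],\label{eq:flow}\\
\bx^+&=(I-\alpha BC)\bx, & \xi^+&=0, & &\xi\ge\Delta,\label{eq:jump}
\end{align}
\end{subequations}
with threshold $\Delta>0$, bias $I_b>0$, and spike gain $\alpha>0$.
Each initial state has exactly one maximal solution.
It jumps infinitely often, hence is complete, and it satisfies $\xi(t,i)\le\Delta$ whenever $(t,i)\ne(0,0)$ (see the Appendix).

Given $\Delta$ and a compact set $\cZ\subset\R^n\times\R_{\ge0}$, the task is to find $I_b$ and $\alpha$ that make
\[
\cA\coloneqq\{\mathbf{0}\}\times[0,\Delta]
\]
asymptotically stable with $\cZ$ in its basin of attraction.

\section{Jump-invariant coordinate analysis}\label{sec:coordinate}

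Fix $K$ as in Assumption~\ref{ass:sof}, and set
\[
N\coloneqq BKC,\qquad F\coloneqq A-N.
\]
Choose a positive-definite $P$ and $\lambda>0$ such that
\begin{equation}
\bv^\top PF\bv\le-\lambda\norm{\bv}^2\qquad\text{for all }\bv\in\R^n.\label{eq:lyap}
\end{equation}
Such a pair exists: as $F$ is Hurwitz, $F^\top P+PF=-I$ has a positive-definite solution \cite[Theorem~4.6]{khalil}, and one may take $\lambda=1/(2\lambda_{\max}(P))$.
By the Cauchy--Schwarz inequality, \eqref{eq:lyap} implies $\lambda\le\norm{F}$.

Near the origin the neuron fires about every $\Delta/I_b$ time units, so the spike gain that mimics $u=-Ky$ is $\alpha=K\Delta/I_b$.
A full spike then subtracts $(\Delta/I_b)N\bx$ from $\bx$.
Subtracting instead the part that the neuron has charged so far gives
\begin{equation}
\bw\coloneqq\bx-\frac{\min(\xi,\Delta)}{I_b}\,N\bx.\label{eq:w}
\end{equation}
The minimum serves only to include initial states with $\xi_0>\Delta$.

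\begin{lemma}[Dynamics of $\bw$]\label{lem:w}
Let $\alpha=K\Delta/I_b$.
Along the solutions of \eqref{eq:nics}, $\bw^+=\bw$ at every jump, and during flows
\begin{equation}
\dot\bw=F\bw+\frac{1}{I_b}\Bigl(\xi\,(FN-NA)-|C\bx|\,N\Bigr)\bx.\label{eq:wdot}
\end{equation}
\end{lemma}

So $\bw$ has no jumps, and it follows the stable matrix $F$ up to a term of order $\norm{\bx}/I_b$ on bounded sets.
The feedback $-N\bx$ is produced by the bias, while the drive $|C\bx|$ contributes only to the error term.

\section{Stability of NICSs}\label{sec:stability}

It remains to take $I_b$ large enough for \eqref{eq:lyap} to dominate that error.
The last sentence of the following statement is \cite[Theorem~11]{source}.

\begin{theorem}[Semi-global stabilization]\label{thm:main}
Let Assumption~\ref{ass:sof} hold, and let $K,N,F,P,\lambda$ be as in Section~\ref{sec:coordinate}.
Given $\Delta>0$ and $r>0$, take
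\begin{equation}
I_b>\frac{3\norm{N}}{\lambda}\Bigl(\Delta\bigl(\norm{A}+\norm{F}\bigr)+2r\norm{C}\Bigr)\label{eq:Ib}
\end{equation}
and $\alpha=K\Delta/I_b$.
Then every solution of \eqref{eq:nics} with $\norm{\bx_0}<r$ and $\xi_0\ge0$ satisfies
\begin{equation}
\norm{\bx(t,i)}\le2e^{-\lambda t/2}\norm{\bx_0},\qquad(t,i)\in\dom\bz.\label{eq:decay}
\end{equation}
Moreover, for every $\Delta>0$, the set $\{\mathbf{0}\}\times[0,\Delta]$ is sGAS for \eqref{eq:nics} with $\theta=(I_b,\alpha)$ and $\Theta=\R_{>0}^2$.
\end{theorem}

\begin{proof}
Since $\lambda\le\norm{F}$, \eqref{eq:Ib} gives $I_b>3\Delta\norm{N}$.
By \eqref{eq:w}, every state therefore satisfies
\begin{equation}
\tfrac23\norm{\bx}\le\norm{\bw}\le\tfrac43\norm{\bx}.\label{eq:equiv}
\end{equation}
During flows with $\norm{\bw}\le\frac43r$ we have $\norm{\bx}\le2r$ and $\xi\le\Delta$, so \eqref{eq:wdot}, \eqref{eq:Ib}, and \eqref{eq:equiv} give
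$\norm{\dot\bw-F\bw}\le\frac{\lambda}{3}\norm{\bx}\le\frac{\lambda}{2}\norm{\bw}$.
With \eqref{eq:lyap}, this yields
\begin{equation}
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\norm{\bw}^2&=2\bw^\top PF\bw+2\bw^\top P(\dot\bw-F\bw)\\
&\le-\lambda\norm{\bw}^2.
\end{aligned}\label{eq:Vdot}
\end{equation}
Now $\bw$ starts with $\norm{\bw_0}\le\frac43\norm{\bx_0}<\frac43r$ and does not change at jumps.
By \eqref{eq:Vdot}, $\norm{\bw}$ cannot increase before it first reaches $\frac43r$, so it never reaches that value.
Hence \eqref{eq:Vdot} holds on every flow interval, and $\norm{\bw(t,i)}\le e^{-\lambda t/2}\norm{\bw_0}$.
By \eqref{eq:equiv}, this proves \eqref{eq:decay}.

To deduce sGAS, let $\cZ$ be compact and pick $r$ so that $\cZ$ lies in the neighborhood $\{\norm{\bx_0}<r\}$ of $\cA$.
For solutions starting there, \eqref{eq:decay} gives $\dot\xi\le I_b+2r\norm{C}$.
Consecutive jumps are thus at least $\tau\coloneqq\Delta/(I_b+2r\norm{C})$ apart, so $t+i\le1+(1+1/\tau)\,t$ on $\dom\bz$.
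Also, $\norm{\bx_0}\le|\bz_0|_\cA$, and $|\bz(t,i)|_\cA=\norm{\bx(t,i)}$ for $(t,i)\neq(0,0)$.
Therefore \eqref{eq:decay} implies \eqref{eq:exp} with $\sigma=\lambda\tau/(2+2\tau)$ and $c=2e^{\sigma}$.
\end{proof}

The design procedure is the statement of the theorem itself: solve a Lyapunov equation, enclose the initial plant states in a ball of radius $r$, and evaluate \eqref{eq:Ib}.
The required bias is affine in $\Delta$ and $r$, while the rate and the overshoot in \eqref{eq:decay} depend on neither.

\begin{remark}\label{rem:mimo}
The proof never uses that $u$ and $y$ are scalar.
Let $K$ be a matrix with $A-BKC$ Hurwitz, read $|C\bx|$ as a Euclidean norm, and replace $\alpha BC$ in \eqref{eq:jump} by $(\Delta/I_b)BKC$.
Then \eqref{eq:Ib} implies \eqref{eq:decay} and \eqref{eq:exp} by the same lines.
In this variant a single neuron triggers all input channels at once.
\end{remark}

\section{Numerical example}\label{sec:example}

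Take the linearized inverted pendulum of \cite[Section~VI]{source},
\[
A=\begin{bmatrix}0&1&0\\1&-2&1\\0&-1&-2\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad
C=\begin{bmatrix}1&0&0\end{bmatrix}.
\]
The constants can be checked by hand.
Let $K=4$ and $P=S^\top S$, where $S$ and $\tilde F\coloneqq SFS^{-1}$ are
\[
S=\begin{bmatrix}1&0&0\\1&1&0\\2&0&1\end{bmatrix},\qquad
\tilde F=\begin{bmatrix}-1&1&0\\0&-1&1\\-1&1&-2\end{bmatrix}.
\]
The leading principal minors of $-(\tilde F+\tilde F^\top)-0.6I$ are $1.4$, $0.96$, and $0.264$, so \eqref{eq:lyap} holds with $\lambda=0.3$.
Since $SB=B$ and $CS^{-1}=C$, we have $\norm{C}=1$ and $\norm{N}=4$.
The Frobenius norms of $\tilde F+4BC$ and $\tilde F$ give $\norm{A}+\norm{F}\le\sqrt{18}+\sqrt{10}<7.5$.
Condition \eqref{eq:Ib} is therefore met whenever
\[
I_b\ge300\,\Delta+80\,r.
\]

The design in \cite{source} uses $\Delta=3.55$ and the state $(0.5,0.5,0)$, whose norm here is $1.5$.
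With that threshold and $r=2$, we may take $I_b=1250$ and $\alpha=0.01136$.
Every solution with $\norm{\bx_0}<2$ then obeys $\norm{\bx(t,i)}\le2e^{-0.15t}\norm{\bx_0}$.
The bias reported in \cite{source} is $1251.82$.
It was obtained with another $K$, another $P$, and a safety factor of $1.5$, so the comparison shows only that the two designs are of the same order of magnitude.

\section{Conclusion}\label{sec:conclusion}

Under SOF stabilizability with a positive gain, the semi-global stabilization theorem of \cite{source} follows from the Lyapunov function of the emulated loop, once that function is evaluated at the jump-invariant coordinate \eqref{eq:w}.
The argument treats all initial neuron states alike and gives explicit parameters.

Condition \eqref{eq:Ib} is sufficient only, and we have not optimized its constants.
We have also not treated several neurons firing independently with proportional spikes.
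There, a spike of one neuron can change the correction terms of the others, so the cancellation in Lemma~\ref{lem:w} need not be exact.

\appendix[Proofs]

\begin{proof}[Proof of the properties of solutions stated in Section~\ref{sec:setup}]
From $\xi\ge\Delta$ the state can only jump, because $\dot\xi>0$ prevents it from flowing within $\xi\le\Delta$.
From $\xi<\Delta$ it can only flow.
Then $\bx$ solves a linear equation and $\xi$ increases at rate at least $I_b$, so $\xi$ reaches $\Delta$ at a uniquely determined finite time.
Alternating these two steps gives the unique maximal solution.
It has infinitely many jumps, and $\xi$ can exceed $\Delta$ only at $(0,0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
Before a jump, $\xi\ge\Delta$, so $\bw=\bx-(\Delta/I_b)N\bx=(I-\alpha BC)\bx=\bx^+$.
After it, $\xi^+=0$, so $\bw^+=\bx^+$ as well.

During flows, $\bw=\bx-(\xi/I_b)N\bx$, and the product rule gives
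\begin{align*}
\dot\bw&=A\bx-\frac{|C\bx|+I_b}{I_b}N\bx-\frac{\xi}{I_b}NA\bx\\
&=F\bx-\frac{1}{I_b}\bigl(|C\bx|\,N+\xi NA\bigr)\bx.
\end{align*}
Substituting $F\bx=F\bw+(\xi/I_b)FN\bx$ yields \eqref{eq:wdot}.
\end{proof}

\end{document}
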